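# Noise Threshold and Spurious Minima of the DESC Quadratic Program under Uniform Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

DESC is a quadratic program of Shi, Wyeth and Lerman for estimating corruption levels in group synchronization. Under noiseless uniform corruption, its global minimum is exact when there are enough clean triangles. We show that this guarantee extends neither to noisy data nor to local minima. We consider a compact connected Lie group of dimension $D$ with its geodesic metric, corruption probability $q$, and regular noise of level $\sigma$. Assuming that the expected number of clean cycles per edge exceeds a power of the logarithm of the number of nodes, we find the limiting distribution of the estimates of every global minimizer. Their mean error has order $\sigma+q^2\sigma^D/(\sigma^D+(1-q)^3)$, up to a vanishing term, however large the graph is. When $\sigma^D\gg(1-q)^3$, the estimate of a typical edge is asymptotically independent of its true level. Using cycles of length $\ell$ replaces the exponent 3 by $\ell$. We also show that, for $q$ bounded away from zero and sufficiently dense graphs, DESC has superexponentially many strict local minima that imitate any prescribed false solution, even without noise.

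## 1 Introduction

In group synchronization, unknown elements $g_1^*,\dots,g_n^*$ of a group $\mathcal G$ sit on the nodes of a graph $([n],E)$. Each edge carries a measurement $g_{ij}$ of $g_{ij}^*=g_i^*g_j^{*-1}$. The main example is rotation averaging, where $\mathcal G=SO(3)$. Since many measurements may be outliers, one seeks the corruption levels $s_{ij}^*=d(g_{ij},g_{ij}^*)$, where $d$ is a bi-invariant metric.

Shi, Wyeth and Lerman (2022) estimate these levels from the triangle inconsistencies $d_{ij,k}=d(g_{ij}g_{jk}g_{ki},\mathrm{id})$. Their program, DESC, gives each edge a probability vector $\mathbf p_{ij}$ over its triangles and solves

$$\min_{\mathbf p}\ \sum_{ij\in E}\sum_k \mathbf p_{ij}(k)\,(s_{ik}+s_{jk}),\qquad s_{ij}=\sum_k\mathbf p_{ij}(k)\,d_{ij,k}.\tag{1}$$

They analyze it under the uniform corruption model (UCM). Here the graph is $G(n,p)$, and each measurement is replaced by a Haar sample with probability $q$. They prove that if the other measurements are exact and $np^2(1-q)^2\ge10\log n$, then with high probability every global minimizer returns $s^*$.

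This theorem requires noiseless data and a global minimizer of a nonconvex program. We determine what happens when either requirement is dropped.

### 1.1 Previous Works

The closest work is Shi et al. (2022), which tests DESC numerically under noise and suggests extending it to longer cycles. We know of no earlier theorem about DESC with noise or about its local minima.

Other methods have noise guarantees. Wang and Singer (2013) prove stability of a convex relaxation. Lerman and Shi (2022) prove stability of cycle-edge message passing when the fraction of corrupted cycles per edge is suitably bounded. Li, Shi and Lerman (2024) extend that method to longer cycles, which improves its noiseless sample complexity bound. The eigenvector method of Singer (2011) serves as our benchmark. Landscape results such as Ling (2023) and McRae et al. (2024) concern relaxed least squares problems, and do not apply to (1).

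We borrow two probabilistic ideas. One is Poisson approximation for the cheapest subgraphs of a random graph (Janson, 1987; Arratia, Goldstein and Gordon, 1989). The other is the disjoint-family argument of Erdős and Tetali (1990).

### 1.2 This Work

Our results concern UCM over a compact connected Lie group of dimension $D$ with the geodesic metric. The first three assume the noise condition (2) and, for triangles, $np^2(1-q)^2\gg\log^6n$.

- We find the limit law of all global minimizers (Theorem 2.5). The parameters $p,q$ and the noise level $\sigma$ may depend on $n$.
- We give matching upper and lower bounds for the limiting error (Corollary 2.6). For fixed $q$ and $\sigma>0$, it is positive.
- We locate the breakdown at $\sigma^D\asymp(1-q)^3$, and at $\sigma^D\asymp(1-q)^\ell$ for $\ell$-cycles (Corollary 2.7). Longer cycles thus tolerate less noise as $q\to1$.
- If $q$ is bounded below and $np^2\ge\log^{10}n$, we construct $\exp(\Omega(n(np^2)^{1/3}))$ strict local minima that approximate the residuals of any candidate solution fixed in advance (Theorem 2.8).

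These results are proved in §2. In §3 we compute the transition explicitly for rotation averaging, and §4 discusses limitations.

## 2 The Limits of the DESC Framework

After fixing the model in §2.1, we reduce DESC to a cheapest-path rule in §2.2 and analyze that rule in §2.3. Global minimizers are treated in §2.4 and local ones in §2.5.

### 2.1 Preliminaries

Let $\mathcal G$ be a compact connected Lie group of dimension $D\ge1$ with Haar probability measure $dx$. Let $d$ be the geodesic distance of a bi-invariant Riemannian metric, scaled to diameter 1. Write $|x|=d(x,\mathrm{id})$, and let $V(r)$ be the measure of a ball of radius $r$. The function $V$ is continuous, and $V(r)/r^D$ has a positive limit at 0.

Put $\varepsilon=1-q$ and $\xi=p\varepsilon$. Independently, each pair of nodes is a *good* edge with probability $\xi$, a *bad* edge with probability $pq$, and absent otherwise. The good edges form $E_g$. We observe $g_{ij}=g_i^*X_{ij}g_j^{*-1}$, where $X_{ji}=X_{ij}^{-1}$. The value $X_{ij}$ is Haar on bad edges and has density $\varphi$ on good edges. Thus $s_{ij}^*=|X_{ij}|$, and the inconsistency of a cycle is $|z|$, where $z$ is the product of the values around it.

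The noise has *level* $\sigma\in(0,1]$ if $\varphi(x)=\varphi(x^{-1})$ and, for a fixed constant $K$,

$$\varphi(\mathrm{id})\ge \frac{\sigma^{-D}}K,\qquad \varphi\le K\sigma^{-D},\qquad \operatorname{Lip}\varphi\le K\sigma^{-D-1},\qquad \int|x|\varphi(x)\,dx\le K\sigma.\tag{2}$$

The noise in the experiments of Shi et al. satisfies (2), as we check in §3.

Fix a cycle length $\ell\ge3$. Positive constants $c,C$, and those implicit in $\asymp$, do not depend on $n,p,q,\sigma$. We write w.h.p. for "with probability tending to 1."

The value of an edge has density $\rho=\varepsilon\varphi+q$, with convolution powers $\rho^{*k}=\varepsilon^k\varphi^{*k}+1-\varepsilon^k$. For $k\le\ell$, the density $\varphi^{*k}$ is symmetric and obeys the upper and Lipschitz bounds in (2). It is also at least $c\sigma^{-D}$ on $\{|x|\le c\sigma\}$. Hence

$$\kappa:=\rho^{*\ell}(\mathrm{id})=1-\varepsilon^\ell+\varepsilon^\ell\varphi^{*\ell}(\mathrm{id})\asymp1+\varepsilon^\ell\sigma^{-D}.\tag{3}$$

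The *state* of an oriented edge consists of its label (good or bad) and its value. Our limit law uses the following probability measure on states:

$$\nu(\text{good},dy)=\frac{\varepsilon\varphi(y)\,\rho^{*(\ell-1)}(y)}{\kappa}\,dy,\qquad \nu(\text{bad},dy)=\frac{q\,\rho^{*(\ell-1)}(y)}{\kappa}\,dy.\tag{4}$$

It describes an edge conditioned to lie on a given consistent cycle. Note that $\nu(\text{bad})=q/\kappa$.

### 2.2 General Formulation and Motivation

For $e=ij\in E$ with $i<j$, let $\mathcal P_e$ be the set of paths with $\ell-1$ edges from $i$ to $j$. Let $d_{e,P}$ be the inconsistency of the cycle $e\cup P$. This cycle is *good for $e$* if $P\subset E_g$. The $\ell$-cycle version of DESC minimizes

$$f(\mathbf p)=\sum_{e\in E}\sum_{P\in\mathcal P_e}\mathbf p_e(P)\sum_{e'\in P}s_{e'},\qquad s_e=\sum_{P\in\mathcal P_e}\mathbf p_e(P)\,d_{e,P},\tag{5}$$

over probability vectors $\mathbf p_e$. For $\ell=3$ this is (1).

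Define

$$m_e=\min_{P\in\mathcal P_e}d_{e,P},\qquad m(P)=\sum_{e'\in P}m_{e'}.$$

Let $P_e$ minimize $m(P)$ over $\mathcal P_e$, and let $\gamma_e=\min_{P\ne P_e}m(P)-m(P_e)$. If $\mathcal P_e$ is empty, put $m_e=\infty$ and $\gamma_e=0$.

The following deterministic bound explains the behavior of DESC. The few edges on the most consistent cycles report tiny corruption levels, and almost every other edge takes its cheapest path through them.

**Proposition 2.1.** *Suppose that every $\mathcal P_e$ is nonempty and $m(P_e)\le\bar r$ for all $e$. Let $F=\{e:m_e\le\bar r\}$. Then every global minimizer $\widehat{\mathbf p}$ of (5) satisfies*

$$\sum_{e:\ \widehat{\mathbf p}_e(P_e)<1}\gamma_e\le(\ell-1)\,\bar r\,|F|.$$

*Proof.* Let each $e\in F$ put all its mass on a path attaining $m_e$, so that $s_e=m_e$ on $F$. Every edge $e'$ of that path has $m_{e'}\le m_e$ and so lies in $F$. Thus $e$ contributes at most $(\ell-1)\bar r$ to $f$. Let each $e\notin F$ choose $P_e$. Since $P_e\subset F$, it contributes $m(P_e)$. Therefore

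$$\min f\le\sum_em(P_e)+(\ell-1)\bar r|F|.$$

The function $f$ is affine in each block $\mathbf p_e$, because no path of $\mathcal P_e$ contains $e$. So $f(\widehat{\mathbf p})$ is the expected objective when the edges independently draw paths $Q_e\sim\widehat{\mathbf p}_e$. Every outcome of positive probability is therefore also a minimizer. Take one with $Q_e\ne P_e$ whenever $\widehat{\mathbf p}_e(P_e)<1$. Since $s_{e'}\ge m_{e'}$ always, its objective is at least $\sum_em(Q_e)$. Comparing the two bounds proves the claim. ∎

### 2.3 Nearly Consistent Cycles

The expected number of good cycles for an edge is asymptotic to

$$N=n^{\ell-2}\xi^{\ell-1}.$$

In this subsection we assume only $N\to\infty$. Put $\theta=n^{1/(\ell-1)}$ and $\eta=N^{-1/(\ell-1)}$, so that $n\xi=\theta/\eta$. Define $r_0$ by

$$p^\ell\kappa V(r_0)=\theta n^{1-\ell}.\tag{6}$$

By (3), this prescribes $V(r_0)\le C\sigma^D\eta^\ell$. So $r_0$ exists for large $n$, and $r_0/\sigma\to0$.

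Fix $L>1$. An $\ell$-cycle of the complete graph is *small* if its edges are present and its inconsistency is at most $Lr_0$. The $O(\cdot)$ and $o(\cdot)$ terms below may depend on $L$.

**Proposition 2.2.** *Fix an $\ell$-cycle.*

*(a) Given that $u<\ell$ of its edges are present with any specified states, the probability that it is present with inconsistency at most $r$ is at most $Cp^\ell\kappa V(r)\xi^{-u}$.*

*(b) Let $y$ be the state of one oriented edge, and let $z$ be the product around the cycle starting with that edge. On the event that the cycle is small, the unnormalized law of $(y,z)$ is within total variation $o(\theta n^{1-\ell})$ of $p^\ell\kappa\,\nu(dy)\,\mathbf 1_{\{|z|\le Lr_0\}}dz$.*

*Proof.* (a) If one of the remaining edges is bad, the product is Haar. If all are good, its density is at most $K\sigma^{-D}$. The probability is thus at most $p^{\ell-u}V(r)(1+K\varepsilon^{\ell-u}\sigma^{-D})$. Now apply (3).

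(b) Given that the cycle is present and given $y$, the density of $z$ is $\rho^{*(\ell-1)}(y^{-1}z)$. For $|z|\le r=Lr_0$, consider the difference $|\rho^{*(\ell-1)}(y^{-1}z)-\rho^{*(\ell-1)}(y^{-1})|$. Its integral against $\varepsilon\varphi(y)\,dy$ is at most $K\varepsilon^\ell\sigma^{-D}r/\sigma\le C\kappa r/\sigma$. Its integral against $q\,dy$ is at most

$$\min\{2\varepsilon^{\ell-1},\,K\varepsilon^{\ell-1}\sigma^{-D}r/\sigma\}\le C\kappa\min\{\varepsilon,\,r/(\varepsilon\sigma)\}\le C\kappa\sqrt{r/\sigma}.$$

Both are $o(\kappa)$. Integrate over $z$, and use symmetry and (6). ∎

A *route* from $i$ to $j$ is a path $i=k_0,\dots,k_{\ell-1}=j$ together with $\ell$-cycles $\Gamma_1,\dots,\Gamma_{\ell-1}$, where $\Gamma_a$ contains the edge $k_{a-1}k_a$. It is *small* if all its cycles are small. Its *cost* is the sum of their inconsistencies. It is a *chain* if consecutive cycles meet in a single node and all other pairs of cycles are disjoint.

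**Proposition 2.3.** *Let $H$ be a graph on $O(1)$ nodes, including $i$ and $j$. Condition on its edges being present with any specified states. Call a route from $i$ to $j$ regular if it is a chain that meets $H$ only in $i$ and $j$.*

*(a) If $H$ has no edges, the expected number of small irregular routes is $o(1)$.*

*(b) For any $H$, the expected number of small irregular chains not contained in $H$ is $o(1)$.*

*Proof.* Choose and expose the cycles in order, with $H_0=H$ and $H_a=H_{a-1}\cup\Gamma_a$. If $\Gamma_a\subset H_{a-1}$, step $a$ contributes a factor $O(1)$ to the expected count.

Otherwise $\Gamma_a\cap H_{a-1}$ consists of $t\ge1$ disjoint paths, possibly single nodes, with $u$ edges in total. There are $O(n^{\ell-u-t})$ such cycles. By Proposition 2.2(a), the step contributes

$$O\big(\theta\,n^{1-t}(\eta/\theta)^u\big).\tag{7}$$

Call the step *free* if $(t,u)=(1,0)$, and *closing* if $t\ge2$. The factors are as follows:

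- A free step contributes $O(\theta)$.
- A step with $t=1$ and $u\ge1$ contributes $O(\eta)$.
- A closing step contributes $O(\theta^{-(\ell-2)})$, and $o(\theta^{-(\ell-2)})$ unless $(t,u)=(2,0)$.

There are boundedly many patterns of steps. A pattern with a closing step contributes $o(1)$, unless that step has type $(2,0)$ and the other $\ell-2$ steps are free. The last step is never free, since it contains both $k_{\ell-2}$ and $j$. So this exceptional pattern produces only regular chains.

For (a), consider the first cycle $\Gamma_a$ containing $j$. The node $j$ is isolated in $H_{a-1}$, and $\Gamma_a$ also contains $k_{a-1}$. This step is closing, which proves (a).

For (b), suppose step $a$ of a chain is free. Then $k_a\notin H_{a-1}$, so $k_a$ is isolated in $\Gamma_{a+1}\cap H_a$. Step $a+1$ is therefore free or closing. Hence a chain with a free step has a closing step. A chain with no free step has all factors $O(1)$, and one of them is $o(1)$ if the chain is not contained in $H$. ∎

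Let $\mathbf Y_e$ list the states along $P_e$, and put $\boldsymbol\nu=\nu^{\otimes(\ell-1)}$. If $\mathcal P_e$ is empty, define $\mathbf Y_e$ arbitrarily.

**Proposition 2.4.** *Condition on two disjoint pairs $e,e'$ being edges with any specified states.*

*(a) Uniformly over measurable sets $B,B'$,*
$$\Pr(\mathbf Y_e\in B,\ \mathbf Y_{e'}\in B')=\boldsymbol\nu(B)\boldsymbol\nu(B')+o(1).$$

*(b) $\lim_{\tau\to0}\limsup_n\Pr(\gamma_e<\tau r_0)=0$.*

*(c) For a constant $L_0$ and large $n$, with probability at least $1/2$ the graph contains a chain of cost at most $L_0r_0$ between the endpoints of $e$.*

*These bounds are uniform in the specified states. The statements about $e$ also hold when we condition on $e$ alone.*

*Proof.* Let $H$ consist of the four endpoints and no edges. By (7), the conditional probability that $e$ or $e'$ lies on a small cycle is $O(\eta)$. Routes avoiding these two edges are independent of the conditioning. So, by Proposition 2.3(a), w.h.p. every small route for $e$ or $e'$ is a regular chain.

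There are $(1+o(1))n^{\ell(\ell-2)}$ potential regular chains for $e$. The cycles of a chain are independent, and $(\theta n^{1-\ell})^{\ell-1}=n^{-\ell(\ell-2)}$. Also $V(tr_0)/V(r_0)\to t^D$. Hence Proposition 2.2(b) gives, for each interval $I\subset[0,L]$,

$$\mathbb E\,\#\{\text{regular chains with cost in }r_0I\text{ and path states in }B\}=\Lambda(I)\boldsymbol\nu(B)+o(1).\tag{8}$$

Here $\Lambda$ is the $(\ell-1)$-fold convolution of $Dt^{D-1}dt$, so $\Lambda([0,t])$ is a positive multiple of $t^{D(\ell-1)}$.

We use Theorem 2 of Arratia et al. (1989). Suppose each indicator $J_\alpha$ in a finite family is independent of the collection of indicators outside a neighborhood $\mathcal N_\alpha\ni\alpha$. Then the family is within total variation $O(b_1+b_2)$ of independent Poisson variables with the same means, where

$$b_1=\sum_\alpha\sum_{\beta\in\mathcal N_\alpha}\mathbb EJ_\alpha\,\mathbb EJ_\beta,\qquad b_2=\sum_\alpha\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E[J_\alpha J_\beta].$$

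Partition $[0,L]$ into intervals of length $\tau\le1$. Take one indicator for each regular chain of $e$ or $e'$, each interval, and each answer to whether the path states lie in $B$ (or $B'$, for $e'$). Two indicators are neighbors if their chains share a node outside $H$. Non-neighbors use disjoint edges.

A fraction $O(1/n)$ of chains neighbor a given one, so $b_1=O(1/n)$. For $b_2$, note that distinct indicators of one chain are mutually exclusive. Condition on a small chain and add it to $H$. Any other neighboring chain is irregular for the enlarged graph. It is not contained in that graph, since all chains have equally many edges and a chain is determined by its edges and endpoints. Proposition 2.3(b) now gives $b_2=o(1)$.

The counts in (8) are therefore asymptotically those of two independent Poisson processes of intensity $\Lambda$, with independent marks of law $\boldsymbol\nu$. Except with probability

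$$2\exp(-\Lambda([0,L-2]))+O(\tau)+o(1),$$

each of $e,e'$ has a chain of cost at most $(L-1)r_0$, and neither has two chains in equal or adjacent intervals. Here we take $L>2$.

On this event, let $P$ be the path of the cheapest chain for $e$, and let $A$ be the cost of that chain. Then $m(P)\le A$. For any other $Q\in\mathcal P_e$, either $m(Q)>Lr_0$ or $m(Q)$ is the cost of a different small route, which is a regular chain. In both cases $m(Q)\ge A+\tau r_0$. Thus $P_e=P$ and $\gamma_e\ge\tau r_0$. The same holds for $e'$.

Letting $n\to\infty$, then $\tau\to0$, then $L\to\infty$ proves (a) and (b). A fixed large $L$ gives (c). The argument for a single edge is identical. ∎

### 2.4 Theory for Global Minimizers

Let $Y_1,\dots,Y_{\ell-1}$ be the values of independent samples from $\nu$, and let $Y=Y_1\cdots Y_{\ell-1}$.

**Theorem 2.5.** *Assume UCM with noise satisfying (2), where $p,q,\sigma,\varphi$ may depend on $n$. Suppose*

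$$\frac{n^{\ell-2}\,(p(1-q))^{\ell-1}}{(\log n)^{2\ell(\ell-2)}}\to\infty.\tag{9}$$

*Take either $E'=E$ and $X\sim\rho$, or $E'=E_g$ and $X\sim\varphi$, with $X$ independent of $Y$. Let $\psi_n:[0,1]^2\to[0,1]$ be deterministic and measurable. Then w.h.p. (5) is feasible, and all its global minimizers satisfy the following.*

*(a) All but $o(|E'|)$ edges of $E'$ put their whole mass on one cycle. The fraction of $E'$ that chooses a good cycle is $(1-q/\kappa)^{\ell-1}+o(1)$.*

*(b) The estimates $\widehat s_e$ obey*

$$\frac1{|E'|}\sum_{e\in E'}\psi_n(s_e^*,\widehat s_e)=\mathbb E\,\psi_n(|X|,|XY|)+o(1).$$

*Proof.* We first find a value $\bar r$ for Proposition 2.1. Fix a pair $ij$, and form $b=\lceil3\log_2n\rceil$ disjoint blocks of $\lfloor(n-2)/b\rfloor$ other nodes. Each block together with $i,j$ is an instance of the model. Its parameter $N'\sim Nb^{-(\ell-2)}$ tends to infinity. By (6), its scale $r_0'$ satisfies $V(r_0')\sim b^\beta V(r_0)$, where $\beta=\ell(\ell-2)/(\ell-1)$.

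Put $\bar r=L_0r_0'$. Chains in different blocks use disjoint edges, and none uses $ij$. By Proposition 2.4(c), with probability at least $1-n^22^{-b}$ every pair is joined by a chain of cost at most $\bar r$. The hypothesis of Proposition 2.1 then holds.

We have $V(\bar r)\le Cb^\beta V(r_0)$ and $\bar r\le Cb^\beta r_0$. Proposition 2.2(a) gives

$$\mathbb E|F|\le Cn^\ell p^\ell\kappa V(\bar r)\le Cb^\beta n\theta=Cb^\beta\eta\,n^2\xi.$$

Condition (9) says that $b^{2\beta}\eta\to0$. Since $|E_g|\sim n^2\xi/2$ w.h.p., Markov's inequality gives $\bar r|F|=o(r_0|E_g|)$ w.h.p. For each fixed $\tau>0$, Proposition 2.1 therefore yields

$$\#\{e\in E':\widehat{\mathbf p}_e(P_e)<1\}\le\#\{e\in E':\gamma_e<\tau r_0\}+o(|E_g|)$$

simultaneously for all minimizers. Apply Proposition 2.4(b) and Markov's inequality, and let $\tau\to0$. It follows that all but $o(|E'|)$ edges $e=ij$ of $E'$ choose exactly $P_e$. For them, $\widehat s_e=|X_{ji}y_1\cdots y_{\ell-1}|$, where the $y_a$ are the values in $\mathbf Y_e$.

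It remains to average a $[0,1]$-valued function of $(X_{ji},\mathbf Y_e)$ over $E'$. Let $S$ be its sum. Let $\mu_n$ be its mean when the two arguments are independent, with the laws of $X$ and $\boldsymbol\nu$. Let $p'\in\{p,\xi\}$ be the probability that a pair lies in $E'$. Proposition 2.4(a) gives

$$\mathbb ES=\tbinom n2p'(\mu_n+o(1)),\qquad \mathbb ES^2=\tbinom n2^2p'^2(\mu_n^2+o(1)).$$

Equal or adjacent edges contribute only $O(n^2p'+n^3p'^2)$ to the second moment. Chebyshev's inequality gives $S/|E'|=\mu_n+o(1)$ w.h.p., which proves (b). Taking the indicator that all labels in $\mathbf Y_e$ are good proves (a). ∎

The limit law involves neither $n$ nor $p$. We draw two consequences.

**Corollary 2.6.** *Under the assumptions of Theorem 2.5, w.h.p. every global minimizer satisfies*

$$\frac1{|E|}\sum_{e\in E}|\widehat s_e-s_e^*|=\mathcal E+o(1),\qquad \mathcal E:=\mathbb E\big||XY|-|X|\big|\asymp\sigma+\frac{q^2\sigma^D}{\sigma^D+(1-q)^\ell}.$$

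*In particular, DESC is inconsistent for every fixed $q$ and fixed noise satisfying (2).*

*Proof.* The first equality is Theorem 2.5(b). Put $\omega=q(1-\varepsilon^{\ell-1})/\kappa\asymp q^2/\kappa$. By (3), we must show $\mathcal E\asymp\sigma+\omega$.

By (3) and (4), the density of $Y_1$ lies between $\omega$ and $\omega+C(\varphi+\varphi^{*(\ell-1)})$. Thus $\mathcal E\le\mathbb E|Y|\le C(\omega+\sigma)$. The lower bound on the density says that $Y_1$ can be taken to be Haar with probability $\omega$. In that case $XY$ is Haar and independent of $X$, so $\mathcal E\ge c\omega$.

If $\varepsilon^\ell\sigma^{-D}<2^{-\ell}$, then $q>1/2$ and $\omega\ge c$, and we are done. Otherwise $\kappa\le C\varepsilon^\ell\sigma^{-D}$. Then $Y_1$, and hence $Y$, has density at least $c\sigma^{-D}$ on a ball $\{|y|\le10a\}$ with $a\asymp\sigma$ and $10a\le1$.

For every $x$ there is $y_0$ with $|y_0|\le9a$ and $\big||xy_0|-|x|\big|\ge3a$. Indeed, if $|x|\ge3a$, move a distance $3a$ along a shortest geodesic from $x$ to the identity. If $|x|<3a$, take any $y_0$ with $|y_0|=9a$. With probability at least $c$, the variable $Y$ lies within $a$ of $y_0$. Hence $\mathcal E\ge c\sigma$. ∎

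**Corollary 2.7.** *Under the assumptions of Theorem 2.5, the following hold w.h.p. for all global minimizers.*

*(a) If $\sigma^D/(1-q)^\ell\to0$, a fraction $1-o(1)$ of edges choose good cycles, and the mean error tends to zero.*

*(b) If $\sigma^D/(1-q)^\ell\to\infty$, a fraction $o(1)$ choose good cycles. Moreover, on both $E$ and $E_g$, Theorem 2.5(b) holds with $XY$ replaced by a Haar element independent of $X$.*

*Proof.* In (a), $\sigma\to0$ and $\kappa\to\infty$. In (b), $q$, $\kappa$ and $\omega$ all tend to 1, so $Y$ tends to Haar measure in total variation. ∎

In case (b), the estimates on good edges and on outliers have the same limiting distribution.

### 2.5 Theory for Local Minimizers

We return to triangles. Outliers that form nearly consistent triangles by accident can also sustain local minima. In this subsection constants may depend on $q_0$ and $\delta$.

**Theorem 2.8.** *Fix $q_0,\delta\in(0,1)$. Assume UCM with $q\ge q_0$ and $M:=np^2\ge\log^{10}n$, either without noise or with noise satisfying (2). Let $h_1,\dots,h_n\in\mathcal G$ be chosen independently of the data. Then w.h.p. (1) has at least $\exp(cnM^{1/3})$ strict local minima with the following properties. No edge puts mass on a good cycle, the objective is at most $CM^{-4/(3D)}|E|$, and*

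$$\max_{ij\in E}\big|s_{ij}-d(g_{ij},h_ih_j^{-1})\big|\le\delta.$$

*Proof.* Put $Z_{ij}=h_i^{-1}g_{ij}h_j$. These variables give the same inconsistencies as $g$, are independent Haar on bad edges, and satisfy $|Z_{ij}|=d(g_{ij},h_ih_j^{-1})$.

Define $x$ by $V(2x)=M^{-4/3}$. A triangle is *light* if its inconsistency is at most $2x$. It is a *decoy* if its inconsistency is at most $x$ and all three edges are bad with $|Z|\le\delta/2$. A decoy is *isolated* if it shares no edge with another light triangle. A set of isolated decoys, with edge set $F$, is a *cover* if every $ij\in E$ has a node $k$ with $ik,jk\in F$.

*Step 1: each cover gives a strict local minimum.* Let each edge of $F$ choose its own decoy, so $s_e\le x$ on $F$. Let each $ij\notin F$ choose the $k$ minimizing $s_{ik}+s_{jk}$ subject to $ik,jk\in F$. Almost surely there are no ties. Indeed, different nodes $k$ involve different pairs of decoys, and edge-disjoint bad triangles have independent, continuously distributed inconsistencies. Isolation gives $s_e>2x$ for $e\notin F$.

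Let $w_e$ be the total mass that other edges place on triangles containing $e$. Then

$$\frac{\partial f}{\partial\mathbf p_{ij}(k)}=s_{ik}+s_{jk}+w_{ij}\,d_{ij,k}.$$

If $ij\notin F$, then $w_{ij}=0$. The chosen derivative is at most $2x$, while any path leaving $F$ gives more than $2x$. If $ij\in F$, then $w_{ij}\ge2$. The chosen derivative is at most $(2+w_{ij})x\le2w_{ij}x$, while all others exceed $2w_{ij}x$ by isolation.

So in every block the chosen coordinate has the strictly smallest derivative. Every nonzero feasible direction has positive derivative, and the point is a strict local minimum.

Each chosen path consists of two bad edges with $|Z|\le\delta/2$ and $s\le x$. This gives the three stated properties. Since $F=\{e:s_e\le x\}$, distinct covers give distinct minima.

*Step 2: each pair is joined through many decoys.* Fix $i\ne j$. A *bowtie with center $k$* is a pair of decoys $ikl$, $jkl'$ on five distinct nodes. Split the nodes other than $i,j$ into three nearly equal parts, and expose the edges at $i$ and $j$. Call an edge *close* if it is bad and $|Z|\le\delta/6$. By Chernoff's bound, except with probability $O(e^{-cM})$ there are at least

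- $cM$ nodes $k$ in the first part with $ik$ and $jk$ close,
- $cnp$ nodes $l$ in the second part with $il$ close,
- $cnp$ nodes $l'$ in the third part with $jl'$ close.

For such $k,l$, independently with probability $pqV(x)$, the pair $kl$ is a bad edge and $ikl$ has inconsistency at most $x$. Then $|Z_{kl}|\le\delta/3+x\le\delta/2$, so $ikl$ is a decoy. The same holds for $jkl'$. Each such $k$ therefore becomes a center in this way independently, with probability at least $c(MV(x))^2\ge cM^{-2/3}$. Hence w.h.p. every pair has at least $cM^{1/3}$ centers.

*Step 3: few centers violate isolation.* A *spoiled bowtie* is a bowtie together with a third light triangle sharing one of its edges. Condition on the graph and the labels. Expose last a shared edge, and then one edge of each decoy outside the third triangle. These three edges are bad, so the three cycle products are independent and Haar. For a fixed pair, the expected number of spoiled bowties is thus at most

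$$n^3p^6(6np^2+10)V(2x)^3\le16.$$

Put $\lambda=\lceil\log n\rceil$. By independence, the probability that $\lambda$ edge-disjoint spoiled bowties occur is at most $16^\lambda/\lambda!=o(n^{-2})$.

Next, given the state of an edge $e$, count the light triangles that contain $e$ and a bad edge other than $e$. This count is dominated by $\mathrm{Bin}(n,p^2V(2x))$, whose mean is at most 1. So w.h.p. it is below $\lambda$ for every $e$.

Consequently, the spoiled bowties containing a given edge have at most $3\lambda+6\lambda^2\le9\lambda^2$ centers. Indeed, the edge lies either in a decoy, or in a light triangle whose other edges include an edge of a decoy, and the center is a node of that decoy. A maximal edge-disjoint family of spoiled bowties uses at most $8\lambda$ edges, and every spoiled bowtie contains one of them. So at most $72\lambda^3=o(M^{1/3})$ centers are spoiled.

*Step 4: there are many covers.* We have shown that w.h.p. every pair has at least $T=cM^{1/3}$ bowties with distinct centers and isolated decoys. A decoy occurs in at most two of these bowties, so at least $T/3$ of them have no decoy in common.

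A uniformly random set of isolated decoys therefore fails to be a cover with probability at most $n^2(3/4)^{T/3}<1/2$. Every node meets at least $T$ edges of isolated decoys, so there are at least $nT/6$ such decoys. This gives at least $2^{nT/6-1}$ covers. ∎

Without noise and with $np^2(1-q)^2\ge10\log n$, these minima coexist with the exact global minimum of Shi et al. Their objective per edge tends to zero. Yet if the $h_i$ are independent Haar samples, each estimate is within $\delta$ of a variable independent of the data. A vanishing objective per edge therefore does not certify accuracy.

## 3 Rotation Averaging

Let $\mathcal G=SO(3)$. The experiments of Shi et al. use $g_{ij}=\operatorname{Proj}(g_{ij}^*+\sigma W_{ij})$ on good edges. Here $W_{ij}$ has independent standard normal entries, and $\operatorname{Proj}$ gives the nearest rotation. By invariance, $\varphi$ is the density of $\operatorname{Proj}(I+\sigma W)$.

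**Corollary 3.1.** *This noise satisfies (2) for all $\sigma\in(0,1]$, with an absolute constant $K$. Suppose that $np^2(1-q)^2/\log^6n\to\infty$, $\sigma\to0$ and $(1-q)/\sigma\to t\in[0,\infty)$. Then, at every global minimizer of (1), the fraction of edges that choose a good triangle converges in probability to*

$$\left(\frac{at^3}{1+at^3}\right)^2,\qquad a=\frac{8\sqrt\pi}{3\sqrt3}.$$

*Proof.* Almost every $3\times3$ matrix is uniquely $RS$, where $R$ is its nearest rotation and $S$ is symmetric with eigenvalues satisfying $\lambda_i+\lambda_j>0$ for $i\ne j$. The Jacobian is proportional to $J(S)=\prod_{i<j}(\lambda_i+\lambda_j)_+$. Also

$$\|RS-I\|_F^2=\|S-\operatorname{sym}R\|_F^2+\|\operatorname{skew}R\|_F^2.$$

Integrating out $S$ gives, for an absolute constant $c_0$,

$$\varphi(R)=c_0\,\sigma^{-3}\exp\!\Big(-\frac{\|\operatorname{skew}R\|_F^2}{2\sigma^2}\Big)\,\mathbb EJ(\operatorname{sym}R+\sigma\operatorname{sym}W).$$

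Uniformly in $\sigma\le1$, the expectation is bounded, Lipschitz in $R$, and bounded below at $R=I$. This gives the first three bounds in (2). The fourth follows from $\|\operatorname{Proj}(I+\sigma W)-I\|_F\le2\sigma\|W\|_F$. Transposing $W$ gives symmetry.

As $\sigma\to0$, the rotation vector of a product of three noise samples, divided by $\sigma$, converges in law to $\mathcal N(0,\frac32I)$. The functions $v\mapsto\sigma^3\varphi^{*3}(\exp(\sigma v))$ are uniformly bounded and Lipschitz, so the densities converge pointwise too. Haar measure has density $1/(8\pi^2)$ at the origin in rotation-vector coordinates. Hence

$$\sigma^3\varphi^{*3}(I)\to8\pi^2(3\pi)^{-3/2}=a.$$

Thus $\kappa\to1+at^3$ and $q\to1$. Apply Theorem 2.5(a). ∎

The limiting fraction is about 91% at $t=2$, 54% at $t=1$, and 6% at $t=1/2$.

The data remain informative when DESC breaks down. To show this, we include a standard analysis of the eigenvector method of Singer (2011).

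**Proposition 3.2.** *In the same model, suppose that $\sigma$ is below a small absolute constant and $np(1-q)^2/\log n\to\infty$. Then the eigenvector method estimates the corruption levels with mean error $o(1)$ w.h.p.*

*Proof.* By conjugation invariance the noise has mean $\mu I$, and $\mu\ge1/2$ for small $\sigma$. Let $A$ have blocks $g_{ij}$ on edges and zero blocks elsewhere, and let $G$ stack the $g_i^*$. Then $\mathbb EA=\mu\xi(GG^\top-I)$. The matrix Bernstein inequality (Tropp, 2012) gives $\|A-\mathbb EA\|=O(\sqrt{np\log n})=o(n\xi)$ w.h.p.

Let $U$ hold the top three eigenvectors of $A$, scaled so that $U^\top U=nI$. The Davis–Kahan theorem gives $\|U-GO\|_F^2=o(n)$ for some orthogonal $O$. All degrees are at most $2np$ w.h.p., so $\operatorname{Proj}(U_iU_j^\top)=g_{ij}^*+o(1)$ on all but $o(|E|)$ edges. Estimate $s_{ij}^*$ by $d(g_{ij},\operatorname{Proj}(U_iU_j^\top))$. ∎

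For example, take $p=1$ and $1-q=n^{-1/3}$. Without noise, DESC recovers every corruption level exactly. With the vanishing noise $\sigma=n^{-1/4}$, its estimate of a typical edge, or of a typical good edge, is asymptotically the size of an independent Haar rotation. The eigenvector method is consistent on the same data.

## 4 Conclusion

Under UCM with regular noise and condition (9), we determined the limiting behavior of the global minimizers of DESC. They rely on the few most consistent cycles. Clean cycles and corrupted cycles occur among these in the ratio $(1-q)^\ell\varphi^{*\ell}(\mathrm{id}):1-(1-q)^\ell$, which does not improve with $n$. This produces the error floor and the threshold $\sigma^D\asymp(1-q)^\ell$. Accidentally consistent triangles also create false local minima without any noise.

Our results concern minimizers of the program with all cycles included. They do not cover the implementation of Shi et al., which samples cycles, stops gradient descent early, and then refines the rotations. In particular, we do not show that uniform initialization leads to the minima of Theorem 2.8. We have not optimized the logarithmic factors.

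It remains open whether early stopping or a bound on the loads $w_e$ can provably move the noise threshold.
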